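# Cooperative Multi-agent Bandits: Optimal Individual Regret Takes $(1-2^{1-K}+o(1))M$ Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M$ agents play the same $K$-armed bandit, communication can reduce the regret of each agent by a factor of $M$. Yang et al. (2023) obtained this reduction, up to a constant, with $O(KM\log\Delta^{-1})$ messages and a known horizon, where $\Delta$ is the smallest gap. We determine the number of messages required, including its leading constant. First, a horizon-free, fully distributed algorithm gives every agent asymptotically exactly $1/M$ of the optimal centralized regret. It sends $M-1+\varepsilon$ one-bit messages in expectation over all time, for every $K$ and all gaps. Second, with shared randomness the optimal message budget is $(1-2^{1-K})M+O(M^{2/3}\log^2M)$, uniformly in $K$. The matching lower bound also applies to algorithms that know the horizon, send arbitrarily long messages, and guarantee only order-optimal group regret.

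## 1 Introduction

Learners that face the same environment can divide the work of exploring it, provided they exchange enough information to trust each other's findings. The cooperative multi-agent multi-armed bandit is the basic model of this trade-off. In every time slot, each of $M$ agents pulls one of $K$ common arms. An algorithm is judged by the regret of the group, the regret of its worst-off agent, and the number of messages sent.

| Algorithm | Individual regret | Expected messages |
|---|---|---|
| `DPE2` [2] | $O(K\log T)$ | $O(K^2M^2\Delta^{-2})$ |
| `UCB-TCOM` [3] | $O((K/M)\log T)$ | $O(KM\log\log T)$ |
| `DoE-bandit` [1] | $O((K/M)\log T)$ | $O(KM\log\Delta^{-1})$ |
| `PV` (Theorem 1) | $(\mathrm{LR}/M+o(1))\log T$ | $M-1+\varepsilon$ |
| Better of `PV` and `Layered-PV` (Corollary 1) | $(\mathrm{LR}/M+o(1))\log T$ | $(1-2^{1-K})M+O(M^{2/3}\log^2M)$ |
| Lower bound (Theorem 3) | order-optimal | $(1-2^{1-K})M-O(\log^2M)$ |

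*Table 1. The first three rows are as reported in [1], with the gaps suppressed in the regret. $\mathrm{LR}$ is the optimal centralized constant, defined in Section 2.*

Leader-follower algorithms such as `DPE2` [2] let one agent do the exploring. Their communication does not grow with the horizon $T$, but the leader bears nearly all the regret.

Fully distributed algorithms share the regret. `UCB-TCOM` [3] does so with $O(KM\log\log T)$ messages. The closest work to ours is `DoE-bandit` of Yang et al. [1]. Its main theorem gives individual regret $O(M^{-1}\sum_i\Delta_i^{-1}\log T)$ with $O(KM\log\Delta^{-1})$ messages. Barnea et al. [4] obtain the factor $1/M$ on general graphs, with communication that grows with $T$.

A related literature counts rounds or batches. For a known horizon and a fixed instance, Jin et al. [5] attain the Gaussian Lai–Robbins constant with $O(1)$ expected batches. Shidani and Vakili [6] attain order-optimal collaborative regret with $2+o(1)$ expected rounds, each of which shares all $KM$ local averages. Karpov and Zhang [7] prove trade-offs between regret and rounds.

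For messages, Wang et al. [8] show that $O(M\log(MK))$ suffice for near-minimax regret and that $M/3000$ are necessary. To our recollection, a 2024 workshop version of [1] also contains a communication lower bound up to constants. We know of no earlier result that identifies the leading constant.

### 1.1 Contributions

We improve the main theorem of [1] in three steps.

1. The algorithm Propose-and-Veto (`PV`) lowers the message count from $O(KM\log\Delta^{-1})$ to $M-1+\varepsilon$. It needs no horizon, and it attains the exact regret constant for all $[0,1]$-valued rewards. Its finite-time regret bound implies that of [1] once $T$ exceeds a threshold independent of the gaps.
2. Even a single broadcast is more than is needed. `Layered-PV` attains the same regret constant with $(1-2^{1-K}+o(1))M$ messages for fixed $K$.
3. The fraction $1-2^{1-K}$ is optimal. Thus two, three and four arms cost about $M/2$, $3M/4$ and $7M/8$ messages.

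Several tools are borrowed.

- Playing a favorite arm while testing the others against it appears in [2, 5].
- Our test statistic is a universal-portfolio martingale [9], used for bandits in [10].
- Our search rule combines two-arm sampling [11], iterated-logarithm intervals [12] and the MOSS bonus [13].
- Shared random elimination thresholds come from replicable bandits [14].
- Silence is a standard signal in synchronous systems [15], and [1] uses it too.
- Alon, Efremenko and Sudakov [16] apply Behrend-type convexity and cut-and-paste arguments to the bit cost of equality testing. Our agreement protocol and lower bound adapt these two ideas to message counts and to information that arrives over time.

## 2 Problem Description

There are $M\ge2$ agents and $K\ge2$ arms. An instance $\nu$ assigns to arm $i$ a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta$ be the smallest positive gap. Instances with no positive gap have no regret. An instance is *regular* if it has a unique optimal arm $i^*$, as in [1].

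In slot $t$, agent $j$ pulls an arm $I_t^j$ and privately observes an independent reward. Between pulls, agents may exchange messages over a complete, lossless network in finitely many synchronous steps. A message has one recipient, so a broadcast costs $M-1$. Let $\mathrm{Com}_T$ count the messages in the first $T\le\infty$ slots. The individual and group regrets are
$$R_T^j=\sum_{t\le T}\Delta_{I^j_t},\qquad R_T=\sum_jR_T^j .$$

A horizon-free algorithm is *consistent* if $\mathbb E R_T=o(T^a)$ for every $a>0$ and every instance, regular or not. Define
$$H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad \mathrm{LR}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_i},$$
where $\mathcal K_i$ is the infimum of $\mathrm{KL}(\nu_i,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $\mu^*$. When $\mu^*=1$, we have $\mathcal K_i=\infty$. For Bernoulli arms, $\mathcal K_i$ is the binary divergence $\mathrm{kl}(\mu_i,\mu^*)$.

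We use two published results. First, every consistent single-agent policy has expected regret at least $(\mathrm{LR}-o(1))\log T$ [17, 18]. One agent can simulate $M$ agents in $MT$ steps, so every consistent cooperative algorithm satisfies
$$\liminf_{T\to\infty}\mathbb ER_T/\log T\ge \mathrm{LR}.\tag{1}$$
Second, if $\mu_i<\mu^*<1$, then by [19]
$$\mathcal K_i=\max_{0\le\beta\le1}\mathbb E_{X\sim\nu_i}\log\Big(1-\beta+\beta\frac{1-X}{1-\mu^*}\Big).\tag{2}$$

The letter $C$ denotes absolute constants that may change from line to line, and $\log_+x=\max\{0,\log x\}$.

## 3 Algorithm

Fix $\varepsilon\in(0,1]$ and put
$$\delta=\frac{\varepsilon}{4KM^2},\quad z=\log\frac{6KM}{\delta},\quad w(n,u)=\sqrt{\frac{u+2\log\log_2(4n)}{n}},\quad g(s)=\frac{\log\big(s\log^2(es)\big)}{M}.$$
We set $w(0,u)=\infty$. For $u\ge1$, the width $w(n,u)$ decreases in $n$. For samples $X_1,\dots,X_n$ and $x<1$, define
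$$W(x)=\int_0^1\prod_{k\le n}\Big(1-\beta+\beta\frac{1-X_k}{1-x}\Big)\,d\beta .$$
This is nondecreasing in $x$, and a large value is evidence that the mean lies below $x$.

A *round* consists of two slots. Each subroutine starts with no samples and with its own round counter $s=1$. Within it, $N_i$, $\hat\mu_i$ and $W_i$ are the count, average and statistic of the agent's own samples of arm $i$. Ties are broken by arm index.

### 3.1 The Audit Subroutine

An audit plays a candidate arm $c$ and collects a $1/M$ share of the evidence needed to justify it.

> **Algorithm 1: `Audit`$(c)$, round $s$.**
> 1. Pull $c$, so that $N_c=s$. Set $x_s=\hat\mu_c-w(s,z+g(s))$.
> 2. Call $i\ne c$ *cleared* in this round if $\hat\mu_i+w(N_i,z+g(s))<x_s$ or $\log W_i(x_s)>z+g(s)$.
> 3. Pull the least-sampled arm $i\neq c$ that is not cleared. If there is none, pull $c$ and discard the reward.
> 4. *Veto* if $\hat\mu_i-w(N_i,z)>\hat\mu_c+w(s,z)$ for some $i$.

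The agents never pool this evidence. A wrong candidate survives for long only if all $M$ independent audits are misled, which has probability at most $e^{-Mg(s)}$ in round $s$.

### 3.2 Integrating Audits into a Bandit Algorithm

> **Algorithm 2: one epoch of `PV`, for agent $j$.**
> 1. *Search.* At the start of round $s$, *certify* arm $a$ if $\hat\mu_a-w(N_a,z)>\hat\mu_i+w(N_i,z)$ for all $i\ne a$. Until an arm is certified, pull in each round the two arms with the largest indices $U_i=\hat\mu_i+w\big(N_i,z+4\log(s/N_i)\big)$. Unsampled arms have index $\infty$.
> 2. *Propose.* After certifying $a$, pull only $a$. Broadcast one bit at the end of the first round with $s\equiv(j-1)K+a\pmod{KM}$.
> 3. *Audit.* As soon as any agent broadcasts, stop steps 1 and 2. Read the proposed arm $c$ from the round number and run `Audit`$(c)$.
> 4. *Restart.* On a veto, broadcast one bit. After any veto, all agents begin a new epoch.

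Different agents use different residues, so each epoch has at most one proposal.

### 3.3 Replacing the Broadcast by Layered Agreement

In `Layered-PV`, the agents find the candidate separately and send messages only to check that they agree. Let $Q=2^{K-1}$, assume $Q<M$, and put $\gamma=\delta/(12K)$. The agents share one random number $\theta$, uniform on $[1,2]$.

**Lists.** Each agent keeps an ordered list of removed arms, initially empty. A list of length $K-1$ is *full*. Time is divided into stages $l=1,2,\dots$ of $K\sum_{r\le l}n_{l,r}$ slots, where
$$n_{l,r}=\big\lceil4^r\gamma^{-2}\big(z+\log l+(l-r)^2\big)\big\rceil .$$

In stage $l$, an agent whose list is not full runs a fresh elimination, starting from all $K$ arms. In step $r=1,\dots,l$, it takes $n_{l,r}$ new samples of each surviving arm. It then removes every arm whose average is more than $\theta2^{-r}$ below the best average of that step. Spare slots are spent on a final survivor. The *result* of the stage is the list of removed arms, ordered by step and then by index.

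**Graphs.** Let $L=\lfloor\sqrt{(M-1)/Q}\rfloor$. Arrange the agents into one *hub*, layers $0,\dots,Q-1$ that are copies of the grid $\{1,\dots,L\}^2$, and at most $3QL$ leftover agents. Give arm $a$ the vector $v_a=(a,a^2)$.

For a list $\pi$ of length $m\ge1$ ending in arm $a$, the directed graph $G(\pi)$ has the following edges.

- For each $q<2^{m-1}$, point $x$ of layer $q$ sends to point $x+v_a$ of layer $q+2^{m-1}$, if that point exists.
- Every agent of layers $0,\dots,2^m-1$ not covered by these matchings sends to the hub.
- If $m=K-1$, the leftover agents also send to the hub.

> **Algorithm 3: `Layered-PV`, for agent $j$ at the end of each stage.**
> 1. If an elimination was run, check that its result has the current list as a prefix. If so, adopt the result. Otherwise raise an alarm.
> 2. For each newly acquired prefix $\pi$ of the list, send $\pi$ along the outgoing edge of $j$ in $G(\pi)$, if there is one.
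> 3. Raise an alarm unless the received pairs (sender, content) are exactly the pairs $(j',\pi)$ with $\pi$ newly acquired by $j$ and $j'\to j$ in $G(\pi)$.
> 4. If the list has just become full, start `Audit` on the remaining arm. A veto raises an alarm at once. Step 3 continues to apply in later stages.
>
> An alarm is broadcast, after which all agents run `PV` from scratch.

## 4 Theoretical Results for Regret and Communication Cost

### 4.1 Main Results

Put $\ell=z+\log\log(3/\Delta)$, which is $O(\log(KM/\varepsilon)+\log\log(3/\Delta))$.

For an epoch, draw in advance one search sequence and one audit sequence of rewards for each agent and arm. The *excess* of a sequence with mean $\mu$ is the least $y\ge0$ such that, for every $n\geq1$, its first $n$ samples satisfy
$$|\hat\mu-\mu|\le w(n,z+y)\qquad\text{and}\qquad \log W(x)\le z+y\ \text{ for all }x<\mu .$$
Let $Y_j$ be the largest excess among the $2K$ sequences of agent $j$. Put $Y_{\min}=\min_jY_j$ and $\sigma=\min\{s\geq1:g(s)\ge Y_{\min}\}$.

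**Lemma 1.**

(a) The $Y_j$ are independent, $\Pr(Y_j>y)\le(\delta/M)e^{-y}$ for $y\ge0$, and $\mathbb E\sigma\le3$.

(b) In the first $T$ rounds of `Audit`$(c)$, the arms with $\Delta_i>2\Delta_c$ cost agent $j$ at most $CH(\ell+Y_j+M^{-1}\log T)$ regret.

(c) Let $c$ be optimal. If $Y_j=0$, agent $j$ never vetoes. If the audit is continued forever, its regret is almost surely at most $(\mathrm{LR}/M+o(1))\log T$.

(d) Let $c$ be suboptimal. Once all agents are auditing $c$, possibly from different starting times, a veto occurs within $\sigma+CK(\ell+Y_{\min})/\Delta_c^2$ rounds.

**Theorem 1.** `PV` is deterministic, horizon-free and consistent, and has the following guarantees.

(i) *(Exact regret.)* On every regular instance and for every agent $j$,
$$\lim_{T\to\infty}\frac{\mathbb ER^j_T}{\log T}=\lim_{T\to\infty}\frac{\mathbb E\max_{j'}R^{j'}_T}{\log T}=\frac{\mathrm{LR}}M .$$

(ii) *(Finite-time regret.)* On every regular instance and for all $j$ and $T$,
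$$\mathbb ER_T^j\le CH\Big(\frac{\log T}{M}+\ell\Big).$$

(iii) *(Communication.)* On every instance, $\mathbb E\,\mathrm{Com}_\infty\le M-1+\varepsilon$.

**Theorem 2.** Let $2^{K-1}<M$. `Layered-PV` is horizon-free and consistent. It satisfies Theorem 1(i), and it satisfies Theorem 1(ii) with $\ell$ replaced by $K\gamma^{-2}\ell$. On every instance,
$$\mathbb E\,\mathrm{Com}_\infty\le(1-2^{1-K})M+3K^2\sqrt{2^{K-1}M}+\varepsilon .$$

**Theorem 3.** Allow shared randomness and messages of any length, and let $2\le k\le K$.

(i) *(Unknown horizon.)* Suppose a consistent algorithm has $\limsup_T\mathbb ER_T/\log T\le\kappa\,\mathrm{LR}$ and $\mathbb E\,\mathrm{Com}_\infty\le B$ on every regular Bernoulli instance. Then
$$B\ge(1-2^{1-k})M-\kappa\,(k-2+2^{1-k}).$$

(ii) *(Known horizon.)* Suppose that for every sufficiently large $T$, some algorithm has $\mathbb ER_T\le AH\log T$ and $\mathbb E\,\mathrm{Com}_T\le B$ on every regular Bernoulli instance. Then
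$$B\ge(1-2^{1-k})M-176Ak^2 .$$

**Corollary 1.** Let $B^*$ be the infimum of $\sup_{\nu\text{ regular}}\mathbb E\,\mathrm{Com}_\infty$ over consistent algorithms, with shared randomness, that satisfy Theorem 1(i). Uniformly in $K$,
$$B^*=(1-2^{1-K})M+O(M^{2/3}\log^2M).$$
The same formula holds for the infimum of the budgets $B$ in Theorem 3(ii), for any fixed $A$ above an absolute constant. If $K\ge1+\log_2(M+1)$, then
$$M-\log_2(M+1)\le B^*\le M-1 .$$

The proofs are in Appendix A. The fraction $1-2^{1-K}$ arises in both directions from a halving.

In the upper bound, the number of agents taking part in the check doubles with each removed arm. The last check costs about $M/2$ messages, the previous one about $M/4$, and so on.

In the lower bound, take two instances that call for different arms. The message graphs of their runs must together connect almost all agents, because every component of the union has to explore as much as a lone agent would. So the two runs use almost $M$ messages between them. We let the first instance have a clear winner. The second drops that arm and leaves the other $k-1$ arms tied, to be separated at a finer scale. If $B_k$ is the budget for $k$ tied arms, this leads to $2B_k\gtrsim M+B_{k-1}$ with $B_1=0$.

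### 4.2 Discussion

**Comparison with `DoE-bandit`.** Suppose that $T\geq3$ and
$$\log T\ge M\log(KM\varepsilon^{-1}\log T).\tag{3}$$
Then Theorem 1(ii) gives $\mathbb ER^j_T\le CH\log T/M$ on every regular instance, which is the regret order of [1]. Indeed, if $\Delta\ge1/T$ then $\ell\le C\log T/M$, and otherwise $R_T^j\le T\le H$. The same argument applies to `Layered-PV` beyond a larger threshold that depends only on $K$, $M$ and $\varepsilon$.

**Short horizons.** Condition (3) requires $T$ to be exponential in $M$. Below it our message bounds still hold, but the additive term $H\ell$ may exceed the regret bound of [1]. We claim no regret improvement in that range. An algorithm that is given $T$, as in [1], can run `DoE-bandit` when (3) fails and `PV` otherwise. It then keeps the guarantees of [1], up to constants, at every horizon.

**Scope.** With several optimal arms, we prove consistency and the message bounds, but not the factor $1/M$ in the regret. For $k\ge3$, Theorem 3(i) uses consistency on such instances, while Theorem 3(ii) uses gaps that shrink with $T$. A message of `Layered-PV` has $O(K\log K)$ bits, and Corollary 1 uses that algorithm only when $K=O(\log M)$.

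## 5 Conclusions

One broadcast of one bit is essentially enough for $M$ agents to split the optimal centralized regret evenly. For many agents, the optimal cost is a $1-2^{1-K}$ fraction of a broadcast, whether the target is the exact regret constant or only its order. The second-order term for small $K$, and the need for shared randomness in Theorem 2, are not settled here.

## A Proofs

### A.1 Proof of Theorem 1

The search is controlled by the following pathwise bound.

**Lemma 2.** Let $V_j=e^{Y_j/4}(\ell+Y_j)$. On a regular instance, an uninterrupted search by agent $j$ certifies an arm in finite time, with regret at most $CHV_j$ until then. On any instance, its regret before certification and within $T$ rounds is at most $CH(V_j+\log T)$.

**Communication.** Let $\mathcal B$ be the event that some $Y_j>0$ in a given epoch, so $\Pr(\mathcal B)\le\delta$. Outside $\mathcal B$, every certified arm is optimal and, by Lemma 1(c), nobody vetoes.

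Epochs use independent sequences, so the expected number of restarts is at most $\delta/(1-\delta)\le2\delta$. A restart costs at most $M(M-1)$ veto messages and one more proposal. Hence
$$\mathbb E\,\mathrm{Com}_\infty\le M-1+2\delta M^2\le M-1+\varepsilon.$$

**Finite-time regret.** On a regular instance, the regret of agent $j$ in the first $T$ slots of an epoch has four parts.

- The search costs at most $CHV_j$, and $\mathbb EV_j\le C\ell$.
- Waiting to propose costs at most $2KM\,\mathbf 1\{Y_j>0\}$, which has mean at most $1$.
- Audit pulls with $\Delta_i>2\Delta_c$ cost at most $CH(\ell+Y_j+M^{-1}\log T)$.
- The other audit pulls cost nothing if $c$ is optimal. By Lemma 1(d), they always cost at most $\mathbf 1_{\mathcal B}\,[4\sigma+CK(\ell+Y_{\min})/\Delta]$. Since $K\delta\le1$ and $\mathbb EY_{\min}\le\delta$, this has mean at most $C\ell/\Delta$.

An epoch therefore costs at most $Z+CH\log T/M$. Here $Z$ depends only on the sequences of that epoch, not on $T$, and $\mathbb EZ\le CH\ell$. Epoch $e$ is reached with probability at most $\delta^{e-1}$, independently of its own sequences. Summing over epochs proves (ii). It also shows that $\sup_{T\ge2}R_T^j/\log T$ is integrable.

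On other instances, the second part of Lemma 2 gives $\mathbb ER_T^j\le CH(\ell+\log T)$ in the same way. So `PV` is consistent.

**Exact regret.** On a regular instance there is almost surely a last epoch. Its search ends by Lemma 2, and its candidate is $i^*$ by Lemma 1(d). Lemma 1(c) then gives
$$\limsup_T\max_jR_T^j/\log T\le\mathrm{LR}/M\quad\text{almost surely}.$$
By the reverse Fatou lemma, the same bound holds in expectation. Together with (1), this proves (i). ∎

### A.2 Proof of Theorem 2

Say there is *consensus* when all lists are full and equal.

**Lemma 3.** Suppose no alarm has been raised by the end of a stage. Then either there is consensus, or some agent has a non-full list that is a prefix of every full list.

Draw in advance the samples for every agent, arm, stage $l$ and step $r$. Call the resulting average *accurate* if its error is at most $\gamma2^{-r}$. Let $D$ be the least nonnegative integer such that all averages with $l-r\ge D$ are accurate. By Hoeffding's inequality, for integers $d\ge0$,
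$$\Pr(D>d)\le2MKe^{-2z}\sum_{l\ge1}l^{-2}\sum_{q\ge d}e^{-2q^2}\le\delta e^{-2d^2}.\tag{4}$$

In steps $r\le l-D$, no optimal arm is removed, and each empirical gap is within $2\gamma2^{-r}$ of the true gap. A survivor of such a step has gap at most $3\cdot2^{-r}$. It follows that, in every stage and for every $0\le r\le l$,
$$\text{an arm that survives the first $r$ steps has gap at most }3\cdot2^{D-r}.\tag{5}$$
For $r\le D$ this is trivial, and for $r>D$ the arm has survived step $r-D$.

**Communication.** Call $\theta$ *safe* if $|\theta-2^r\Delta_i|>2\gamma$ for all $r$ and $i$. For each $i$, at most three values of $r$ put $2^r\Delta_i$ in $[1/2,5/2]$. So $\theta$ is unsafe with probability at most $12K\gamma=\delta$.

With probability at least $1-3\delta$, the number $\theta$ is safe, $D=0$, and all $Y_j=0$. Then every elimination removes arm $i$ exactly at the first step with $\Delta_i>\theta2^{-r}$, if it reaches that step. All agents have the same list after every stage, and each list extends the previous one. Any candidate is optimal, so no alarm occurs. The messages are the edges of at most one graph $G(\pi)$ for each length $m=1,\dots,K-1$.

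These graphs involve $\sum_m2^{m-1}=Q-1$ pairs of layers. A pair with $u$ unmatched agents in each layer contributes $L^2+u$ edges, and $u\le2K^2L$. The total is at most
$$(Q-1)(L^2+2K^2L)+3QL\le(1-1/Q)M+3K^2\sqrt{QM}.$$

On the complementary event, prefixes cost at most $KM$ messages and alarms at most $M^2$. The independent run of `PV` costs at most $M$ in expectation. This adds at most $3\delta(KM+M^2+M)\le\varepsilon$.

**Regret.** We first bound the regret before any alarm. Audit pulls with $\Delta_i>2\Delta_c$ are covered by Lemma 1(b). After consensus, the other audit pulls cost at most $4\sigma+CK(\ell+Y_{\min})/\Delta$ by Lemma 1(d).

It remains to treat elimination pulls, and audit pulls with $\Delta_i\le2\Delta_c$, in a stage $l$ that begins without consensus.

- For an eliminating agent, (5) bounds the gap of each pull in step $r$ by $6\cdot2^{D-r}$, and that of each spare pull by $3\cdot2^{D-l}$.
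- For an auditing agent, Lemma 3 shows that its candidate survived the elimination of some other agent in stage $l-1$. Thus $\Delta_c\le6\cdot2^{D-l}$.

In both cases the stage costs at most
$$CK\sum_{r\le l}n_{l,r}2^{D-r}\le CK\gamma^{-2}2^{D+l}(z+\log l).$$
Put $r_0=\lceil\log_2(4/\Delta)\rceil$ and $l^*=D+r_0$. The stages $l\le l^*$ together cost at most $CK\gamma^{-2}8^D\ell/\Delta$, and $\mathbb E8^D\le C$ by (4).

On a regular instance, (5) and Lemma 3 give consensus or an alarm by the end of stage $l^*$. Adding the regret of `PV` after an alarm proves the finite-time bound and the integrability of $\sup_{T\geq2}R^j_T/\log T$. Almost surely, either `PV` starts at a finite time or all agents eventually audit $i^*$ forever. The exact limit follows as in A.1, once consistency is checked.

For consistency, consider a stage $l>l^*$ without consensus on an arbitrary instance. By (5) and Lemma 3, every candidate is optimal. Eliminating agents pull suboptimal arms only in steps $r\le r_0$, at cost $O(l^2)$ for a fixed instance and fixed parameters. There are $O(\log T)$ stages by time $T$, so the expected regret is $O(\log^3T)$. ∎

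### A.3 Proofs of Theorem 3 and Corollary 1

The *history* through slot $u$ consists of all random bits of the algorithm and everything that happens in the first $u$ slots.

**Lemma 4.** Fix an algorithm, an arm $c$, a number $h>0$, a window of slots $u+1,\dots,t$, and Bernoulli instances $\nu,\xi$ with means in $[1/4,3/4]$. Let $N_i^j$ count the pulls of arm $i$ by agent $j$ in the window. Let $J$ be the number of messages in the window, truncated at $M$. Suppose the histories through slot $u$ under $\nu$ and $\xi$ are within $\eta$ in total variation. Put
$$I=\sum_{i,j}\mathbb E_\nu[N_i^j]\,\mathrm{KL}(\nu_i,\xi_i),\quad p=\Pr\nolimits_\nu\Big(\min_jN_c^j<\tfrac{t-u}2\Big),\quad q=\Pr\nolimits_\xi\Big(\max_jN_c^j\ge\tfrac{t-u}2\Big).$$
Then
$$\mathbb E_\nu J+\mathbb E_\xi J\ge M-\frac{I+2\sqrt{MI}}h-M\big(\eta+p+2^Me^hq\big).$$

**The instances.** For $1\le m<k$ we will choose $0<d_m\le e_m$, with $e_1\le1/8$ and $e_{m+1}\le e_m/2$. We will also choose times $0=t_0<\dots<t_{k-1}$. Put $b_1=1/2$ and $b_{m+1}=b_m+d_m$.

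For $1\le m\le k$, let $\nu^m$ be the Bernoulli instance in which arm $i$ has mean
$$b_i\ \ (i\le m),\qquad b_m-e_m\ \ (m<i\le k),\qquad 1/4\ \ (i>k).$$
It is regular, with optimal arm $m$. Let $J_m$ be the number of messages in the window $(t_{m-1},t_m]$, truncated at $M$.

**Part (i).** Let $\xi^m$ give arm $i\le k$ the mean $b_{\min\{i,m+1\}}$, and the other arms mean $1/4$. Then $\xi^{k-1}=\nu^k$. The instances $\nu^m$ and $\xi^m$ differ only on arms $m+1,\dots,k$, and arm $m$ has gap $d_m$ under $\xi^m$.

Fix $\eta\in(0,1/2)$. We choose $e_m$, $d_m$ and $t_m$ in this order, for $m=1,\dots,k-1$.

All the instances $\nu^r$ with $r\ge m$ and $\xi^r$ with $r\ge m-1$ have means within $3e_m$ of each other, arm by arm. Take $e_m$ so small that $3Mt_{m-1}e_m\le\eta$. By coupling the rewards, their histories through slot $t_{m-1}$ are within $\eta$ in total variation.

The constant $\mathrm{LR}(\nu^m)$ equals $(k-m)e_m/\mathrm{kl}(b_m-e_m,b_m)$ plus a term that does not depend on $e_m$. Also $\mathrm{kl}(b_m-e,b_m)/e\to0$ as $e\to0$. So by taking first $e_m$ and then $d_m$ small, we can ensure
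$$\mathrm{LR}(\nu^m)\,\mathrm{kl}(b_m-e_m,b_m+d_m)/e_m\le k-m+\eta .$$

Apply Lemma 4 to $\nu^m$ and $\xi^m$, with $c=m$, $u=t_{m-1}$ and $h=(1-\eta)\log t$. As $t\to\infty$:

- The arms on which the instances differ are pulled at most $\mathbb E_{\nu^m}R_t/e_m$ times in expectation, so $I\le(\kappa(k-m+\eta)+o(1))\log t$.
- Markov's inequality gives $p\to0$.
- Consistency on $\xi^m$ gives $e^hq\le2t^{1-\eta}\,\mathbb E_{\xi^m}R_t/(d_m(t-u))\to0$.

Write $x_m=\mathbb E_{\nu^m}J_m$ and $y_m=\mathbb E_{\xi^m}J_m$. For $t_m$ large enough,
$$x_m+y_m\ge M-\kappa(k-m)-O(\eta),\tag{6}$$
where the implied constant depends only on $M$, $k$ and $\kappa$.

For $r<m$, the instances $\nu^m$ and $\xi^r$ have $\eta$-close histories through slot $t_r$. Setting $x_k=0$, the budget on $\nu^m$ therefore gives
$$B\ge x_m+\sum_{r<m}y_r-kM\eta\qquad(1\le m\le k).$$
Average these inequalities with weights $2^{-m}$ for $m<k$ and $2^{1-k}$ for $m=k$. The total weight on $y_r$ is $2^{-r}$, so
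$$B\ge\sum_{m=1}^{k-1}2^{-m}(x_m+y_m)-kM\eta.\tag{7}$$
Insert (6), use $\sum_{m<k}2^{-m}(k-m)=k-2+2^{1-k}$, and let $\eta\to0$.

**Part (ii).** Let $T\to\infty$ with $M$, $K$ and $A$ fixed. Put
$$\rho=T^{-1/(2k)},\qquad d_m=e_m=\rho^m,\qquad t_m=\lfloor\rho^{-2m-3/2}\rfloor\le T,$$
and now take $\xi^m=\nu^{m+1}$, so that all the instances are regular.

The instances $\nu^r$ with $r\ge m$ differ by $O(\rho^m)$ on each arm. Their histories through slot $t_{m-1}$ thus have divergence $O(t_{m-1}\rho^{2m})=O(\rho^{1/2})$. By Pinsker's inequality, Lemma 4 and (7) apply with $\eta=o(1)$.

For $m<k$ we have $H(\nu^m)=(k-m+o(1))\rho^{-m}$ and $H(\xi^m)=O(\rho^{-m-1})$. With $c=m$, Markov's inequality gives
$$p=O(\rho^{3/2}\log T),\qquad q=O(\rho^{1/2}\log T).$$

The two instances differ only on arms $m+1,\dots,k$. These have gap $\rho^m$ under $\nu^m$ and divergence at most $\frac{16}3(2\rho^m)^2$. Hence $I\le22Ak\log T$ for large $T$.

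Choose $h=\log T/(8k)$, so that $e^h=\rho^{-1/4}$. Lemma 4 gives $x_m+y_m\ge M-176Ak^2-o(1)$, and (7) completes the proof. ∎

**Proof of Corollary 1.** For the lower bounds, take $k=\min\{K,1+\lceil\log_2M\rceil\}$ in Theorem 3.

For the upper bounds, use Theorem 1 if $2^{K-1}\ge M^{1/3}$, since then $M-1\le(1-2^{1-K})M+M^{2/3}$. Otherwise use Theorem 2, where $K=O(\log M)$. By Section 4.2, both algorithms also meet the regret hypothesis of Theorem 3(ii) with an absolute constant $A$.

For the last claim, write $\log_2(M+1)=n+f$ with $n$ an integer and $0\le f<1$. Theorem 3(i) with $\kappa=1$ and $k=n+1$ gives
$$B^*\ge M+1-n-2^f\ge M-n-f.\qquad∎$$

### A.4 Proof of Lemma 1

We first record two inversions of the width. For $u\ge1$, $0<d\le1$ and $1\le n\le s$,
$$w(n,u)\ge d\ \Rightarrow\ n\le Cd^{-2}\big(u+\log\log\tfrac3d\big),\tag{8}$$
$$w\big(n,u+4\log\tfrac sn\big)\ge d\ \Rightarrow\ n\le Cd^{-2}\big(u+\log\log\tfrac3d+\log_+(sd^2)\big).\tag{9}$$
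To see this, put $y=nd^2$. Both claims are trivial if $y<1$. Otherwise $\log_2(4n)\le(1+y)\log_2(4/d^2)$ and $\log(s/n)\le\log_+(sd^2)$, and we finish with $2\log(1+y)\le y/2+C$. We use these inversions only for $d\ge\Delta/8$, where $z+\log\log(3/d)\le C\ell$.

**(a)** Let $u=z+y$. Apply Hoeffding's maximal inequality on each block $2^k\le n<2^{k+1}$. The probability that $|\hat\mu-\mu|>w(n,u)$ for some $n$ is at most
$$\sum_{k\ge0}2e^{-u}(k+2)^{-2}\le2e^{-u}.$$

If $\mu<1$, then $W(\mu)$ is a nonnegative martingale in $n$ with mean $1$. By Ville's inequality it ever exceeds $e^u$ with probability at most $e^{-u}$, and monotonicity covers all $x<\mu$. If $\mu=1$, then $W\le1$ almost surely.

A union bound gives $\Pr(Y_j>y)\le6Ke^{-z-y}=(\delta/M)e^{-y}$. Different agents have independent sequences, so
$$\mathbb E\sigma\le1+\sum_{s\ge1}e^{-Mg(s)}=1+\sum_{s\ge1}\frac1{s\log^2(es)}\le3 .$$

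**(b)** Put $u=z+Y_j+g(T)$. If arm $i$ has $N_i\ge1$ and is not cleared in round $s\le T$, then $\mu_i+2w(N_i,u)\ge\mu_c-2w(s,u)$. Since $N_i\le s$ and $\Delta_i>2\Delta_c$, this gives $w(N_i,u)\ge\Delta_i/8$. Now apply (8) and $g(T)\le3\log T/M$.

**(c)** If $Y_j=0$, a veto implies $\mu_i>\mu_c$ for some $i$, which is impossible.

For the regret, fix a suboptimal arm $i$ and define
$$\Phi(x,\beta)=\mathbb E_{\nu_i}\log\Big(1-\beta+\beta\frac{1-X}{1-x}\Big).$$
We use the shrinking argument of [20]. Replacing $\beta$ by $(1-\alpha)\beta+\alpha\beta'$, with $\beta'\in[0,1]$, leaves each factor in $W$ at least $1-\alpha$ times its value. Taking $\alpha=1/(n+1)$ gives
$$W(x)\ge\frac1{e(n+1)}\prod_{k\le n}\Big(1-\beta+\beta\frac{1-X_k}{1-x}\Big).$$

Fix $x<\mu^*$ and $\beta<1$ with $\Phi(x,\beta)>0$. Almost surely $x_s\to\mu^*$. By monotonicity and the strong law, either $N_i$ stays bounded or $\log W_i(x_s)\ge N_i(\Phi(x,\beta)-o(1))$. Arm $i$ is pulled only when $\log W_i(x_s)\le z+g(s)$, and $g(s)\sim M^{-1}\log s$. Hence
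$$\limsup_sN_i/\log s\le1/(M\Phi(x,\beta)).$$

It remains to see that the supremum of $\Phi$ over $x<\mu^*$ and $\beta<1$ is $\mathcal K_i$. For $\mu^*<1$, this follows from (2), continuity in $x$ for $\beta<1$, and $\Phi(\mu^*,(1-\alpha)\beta)\ge\Phi(\mu^*,\beta)+\log(1-\alpha)$. For $\mu^*=1$, we have $\Phi(x,1/2)\to\infty$ as $x\uparrow1$. Take a sequence approaching the supremum and sum over $i$.

**(d)** Consider an agent with $Y_j=Y_{\min}$, and an optimal arm $a$. In each of this agent's rounds $s\ge\sigma$ we have $x_s\le\mu_c<\mu_a$, and neither test clears $a$.

Let $n$ be the least integer with $w(n,z+Y_j)<\Delta_c/4$. By (8), $n\le C(\ell+Y_j)/\Delta_c^2$. While $N_a<n$, each such round pulls an arm other than $c$ that has fewer than $n$ samples. So $s\ge N_a\ge n$ by round $\sigma+Kn$. At that point
$$\hat\mu_a-w(N_a,z)>\mu^*-\Delta_c/2>\hat\mu_c+w(s,z),$$
and the agent vetoes. ∎

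### A.5 Proof of Lemma 2

Write $Y=Y_j$ and $V=V_j$. Suppose no arm is certified in rounds $1,\dots,S$. For $s\le S$ and $\Delta/8\le d\le1$, two implications hold.

First, if $U_a<\mu_a-d$, then $4\log(s/N_a)<Y$ and $w(N_a,z+Y)>d$. By (8),
$$s\le CV/d^2.\tag{10}$$

Second, suppose $U_a>\mu_a+2d$ or $\hat\mu_a-w(N_a,z)<\mu_a-2d$. Then $N_a=0$ or $w(N_a,z+Y+4\log(s/N_a))>d$. By (9),
$$N_a\le C\big(V+\log_+(Sd^2)\big)/d^2.\tag{11}$$

Let $\Gamma\geq0$ be the difference between the two largest means. Call arm $i$ *far* if $\Delta_i>2\Gamma$, and *near* otherwise. When a far arm $i$ is pulled, one of the two best arms, say $a$, is not pulled. Then $U_i\ge U_a$ and $\mu_a-\mu_i>\Delta_i/2$. With $d=\Delta_i/8$, either (10) holds or (11) holds for $i$. So the number of pulls of $i$ is at most
$$n_i:=C\big(V+\log_+(S\Delta_i^2)\big)/\Delta_i^2.\tag{12}$$
If the instance is not regular, every suboptimal arm is far, and the lemma follows.

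Now let the instance be regular, so $\Gamma=\Delta$. Take $d=\Delta/8$, and let $s_0$ and $n_0$ be the right sides of (10) and (11).

Suppose that $s>s_0$ and both pulled arms have more than $n_0$ samples. Both then satisfy $U_a\le\mu_a+\Delta/4$, while $U_{i^*}\ge\mu^*-\Delta/8$. So $i^*$ has the largest index, and all other indices are at most $\mu^*-3\Delta/4$. Also $\hat\mu_{i^*}-w(N_{i^*},z)\ge\mu^*-\Delta/4$. Thus $i^*$ would have been certified, a contradiction.

Every round after $s_0$ therefore pulls an arm with at most $n_0$ samples. This gives
$$S\Delta^2\le CK\big(V+\log_+(S\Delta^2)\big).$$
Since $V\ge\max\{1,\log K\}$, we get $S\Delta^2\le CKV$. So the search is finite, $\log_+(S\Delta^2)\le CV$, and $n_0\le CV/\Delta^2$.

Using $\log(\Delta_i/\Delta)\le\log K+\Delta_i/(K\Delta)$ in (12), the far arms cost at most
$$\sum_{i\text{ far}}\Delta_in_i\le C\sum_{i\text{ far}}\frac{V+\log(\Delta_i/\Delta)}{\Delta_i}\le CHV .$$

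There are at most $1+2\Delta H\le3\Delta H$ near arms. Counting separately the rounds that pull a far arm gives
$$S\le\sum_{i\text{ far}}n_i+s_0+3\Delta H(n_0+1).$$
The near arms therefore cost at most $4\Delta S\le CHV$. ∎

### A.6 Proof of Lemma 3

Say that an agent *holds* $\pi$ if $\pi$ is a prefix of its list. Since there has been no alarm, steps 2 and 3 of Algorithm 3 ensure that
$$\text{one endpoint of an edge of $G(\pi)$ holds $\pi$ if and only if the other does.}\tag{13}$$
For $0\le m\le K-2$, let $P_m$ consist of the hub and layers $0,\dots,2^m-1$. Let $P_{K-1}$ be the set of all agents.

*Claim.* Suppose the agents of $P_{m-1}$ hold a common prefix of length $m-1$ and all have lists of length at least $m$. Then the agents of $P_m$ hold a common prefix of length $m$.

Let $\pi$ be the hub's prefix of length $m$, and let $a$ be its last arm. By (13), every neighbor of the hub in $G(\pi)$ holds $\pi$.

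Fix a pair of layers $q$ and $q+2^{m-1}$. Let $X$ and $X'=X+v_a$ be their sets of matched points in $G(\pi)$. An agent $x\in X$ holds a prefix $\pi_x$ of length $m$, which agrees with $\pi$ except possibly in its last arm $a_x$.

Agent $x$ is not joined to the hub in $G(\pi_x)$, since (13) would give $\pi_x=\pi$ and hence $x\notin X$. So the point $f(x)=x+v_{a_x}$ exists in the upper layer and holds $\pi_x$. It lies in $X'$: otherwise it would hold $\pi$, forcing $a_x=a$ and thus $f(x)\in X'$ after all.

The map $f$ is injective, because the prefix held by $f(x)$ determines $a_x$ and hence $x$. So $f$ is a bijection from $X$ to $X'$. Summing coordinates gives
$$\sum_{x\in X}a_x=|X|\,a,\qquad\sum_{x\in X}a_x^2=|X|\,a^2 .$$
Thus $\sum_x(a_x-a)^2=0$, and all agents of $X$ and $X'$ hold $\pi$. This proves the claim.

Now let $m\ge0$ be the largest index such that the agents of $P_m$ hold a common prefix $\pi$ of length $m$. If $m=K-1$, there is consensus. Otherwise, by the claim, some agent of $P_m$ has a list of length exactly $m$, which is $\pi$.

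Take any full list. In every graph $G(\pi')$ with $\pi'$ of length $r$, each agent of $P_r\setminus P_{r-1}$ has a neighbor in $P_{r-1}$. By (13) and descending induction from $r=K-1$, the length-$r$ prefix of the full list is held by some agent of $P_r$. At $r=m$, this shows that the full list begins with $\pi$. ∎

### A.7 Proof of Lemma 4

Given the history through slot $u$, each agent acts deterministically on its later rewards and the messages it receives. Draw these rewards in advance, separately for each agent and arm.

Let $\Lambda_j$ be the log-likelihood ratio of $\nu$ to $\xi$ for the rewards that agent $j$ observes in the window. Let $I_j$ be the contribution of agent $j$ to $I$. For Bernoulli means $a,b\in[1/4,3/4]$, the log-likelihood ratio of one sample has variance at most
$$\tfrac14\big(\tfrac{16}3\big)^2(a-b)^2\le4\,\mathrm{kl}(a,b).$$
Under $\nu$, the variable $\Lambda_j-\sum_iN_i^j\,\mathrm{KL}(\nu_i,\xi_i)$ is therefore a sum of martingale differences with variance at most $4I_j$. Hence
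$$\sum_j\mathbb E_\nu\Lambda_j^+\le\sum_j\big(I_j+2\sqrt{I_j}\big)\le I+2\sqrt{MI}.\tag{14}$$

Fix a history $\omega$ and a nonempty set $S$ of agents. The *isolated continuation* of $S$ runs these agents through the window, delivering messages within $S$ and none from outside. Define two events.

- $F_S$: in the isolated continuation of $S$, no message is addressed outside $S$, every agent pulls $c$ at least $(t-u)/2$ times, and $\sum_{j\in S}\Lambda_j\le h$.
- $E_S$: in the isolated continuation of the complement, no message is addressed to $S$.

These events depend on disjoint sets of rewards. By induction on the exchange steps, no message crosses between $S$ and its complement in the real run if and only if neither isolated continuation addresses one across. In that case the real run equals the two continuations. Changing measure on $F_S$ gives
$$\Pr\nolimits_\nu(F_S\mid\omega)\Pr\nolimits_\xi(E_S\mid\omega)\le e^h\Pr\nolimits_\xi(F_S\cap E_S\mid\omega)\le e^h\Pr\nolimits_\xi\Big(\max_jN_c^j\ge\tfrac{t-u}2\,\Big|\,\omega\Big).\tag{15}$$

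Couple a first run under $\nu$ with a second run under $\xi$, so that their histories through slot $u$ coincide with probability at least $1-\eta$. Let their later rewards be independent. Integrate (15) over the coinciding histories, whose measure is dominated by the law of the history under $\xi$, and take a union bound over $S$. With probability at least $1-\eta-p-2^Me^hq$, all of the following hold:

1. The two histories coincide.
2. In the first run, every agent pulls $c$ at least $(t-u)/2$ times.
3. There is no $S$ such that $F_S$ occurs in the first run and $E_S$ occurs in the second.

Join two agents if a message passes between them in the window of either run. If $J$ and $J'$ are the truncated message counts of the two runs, this graph has at least $M-J-J'$ components.

Let $S$ be a component, and suppose 1–3 hold. No message crosses between $S$ and its complement in either run. So $E_S$ occurs in the second run, and by 3 the event $F_S$ fails in the first. By 2, it can fail only because $\sum_{j\in S}\Lambda_j>h$. Thus there are at most $h^{-1}\sum_j\Lambda_j^+$ components, and
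$$J+J'+h^{-1}\sum_j\Lambda_j^+\ge M$$
whenever 1–3 hold. The left side is always nonnegative. Taking expectations and applying (14) proves the lemma. ∎
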